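# The value of foresight for an aging battery: a cube-root law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Umenberger and Osguthorpe Rasmussen model battery operation as online resource allocation with calendar aging, so that every round consumes some of the resource. The battery's lifetime then depends on how it is used, and an operator who sees future requests can choose when it retires. We determine what this choice is worth for i.i.d. requests. For budget $B$ and a curved dual function, the optimal regret is asymptotic to an explicit constant times $B^{1/3}$, even in examples where it is logarithmic without calendar aging. The constant involves the expected maximum of Brownian motion minus a parabola. A perfect rolling forecast of $w$ rounds is worth an explicit constant times $w^{1/3}$ over the whole life of the battery, until $w$ reaches the lifetime. For arbitrary distributions we find the value of every forecast length up to constant factors. Finally, pricing degradation at cumulative reward over cumulative degradation attains the optimal regret up to constants for every distribution, and attains the leading constant in the curved case.

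## I. Introduction

A storage battery loses capacity when it is cycled and also when it stands idle. Umenberger and Osguthorpe Rasmussen [1] add the second effect, calendar aging, to online resource allocation. Each round consumes at least $\underline b>0$ of a degradation budget $B$, and the free null action becomes available only after the budget has run out. They treat this as an obstacle for dual mirror descent.

It also creates a decision that the standard model lacks. By cycling slightly harder or more gently, an operator moves the retirement date, and so changes which requests the battery lives to see. With knowledge of the future, one can stay alive for a good run of prices or finish just before a bad one. We ask: *how much is it worth to choose the retirement date with foresight, and how far ahead must one see?* We know of no earlier treatment of this question.

### A. Contributions

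1. For a curved dual function, we find the optimal regret with its leading constant. It has order $B^{1/3}$. We also find the limit law of the best retirement date, and the transition that occurs when the horizon starts to bind (Theorem 1).
2. We find the value of a perfect $w$-round forecast, with its leading constant in the curved case (Theorem 2) and up to constant factors for every distribution (Theorem 3).
3. We show that the rolling average of [1], used without its mirror descent correction, attains the optimal regret when aging rather than the horizon ends the battery's life (Theorem 4 and Corollary 3).

All results concern the i.i.d. request model. None requires convex rewards, degradation functions or action sets.

### B. Organization

§II sets up the model and §III discusses earlier work. §IV gives the value of foresight, and §V analyzes the rolling-average algorithm. The appendices contain the proofs.

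## II. Preliminaries

### A. Allocation with calendar aging

In round $t$ the agent sees a request $\gamma_t=(f_t,b_t,\mathcal X_t)$ and must choose an affordable action $x_t\in\mathcal X_t$. It earns $f_t(x_t)$ and consumes $b_t(x_t)$. Let $F_t$ and $B_t$ be the total reward and consumption in rounds $1,\dots,t$, and let $\bar B_t=B-B_t$. The battery retires after the first round $N$ with $\bar B_N<\underline b$ or $N=T$. We call $N$ its *lifetime*.

**Assumption 1.** The requests $\gamma_1,\gamma_2,\dots$ are i.i.d. The set $\{(b_t(x),f_t(x)):x\in\mathcal X_t\}$ is a random compact subset of $[\underline b,\bar b]\times[0,\bar f]$, where $\underline b>0$. Some action, called idling, consumes exactly $\underline b$.

The horizon is *slack* if $T\ge\hat T:=\lfloor B/\underline b\rfloor$, in which case it imposes no constraint. All maximizers below are selected measurably.

### B. Offline solution and dual function

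Rewards are nonnegative, and any schedule can be completed by idling. The offline optimum is therefore

$$
\mathsf{OPT}=\max_{N\le\min(T,\hat T)}\mathsf{OPT}_N,\qquad 
\mathsf{OPT}_N=\max\Big\{\sum_{t\le N}f_t(x_t):\sum_{t\le N}b_t(x_t)\le B\Big\}.
$$

For real $\mu$ let $f_t^*(\mu)=\max_x\{f_t(x)-\mu b_t(x)\}$. *Playing the price $\mu$* means choosing a maximizer. For $\mu\ge0$, weak duality gives

$$
\mathsf{OPT}_N\le D_N(\mu):=\mu B+\sum_{t\le N}f^*_t(\mu).\tag{1}
$$

The functions $f_t^*$ and $h=\mathbb E f_t^*$ are convex, with slopes in $[-\bar b,-\underline b]$. Hence $h$ has a unique root $\mu^\star\in[0,\bar f/\underline b]$. We assume $\mu^\star>0$, since otherwise all rewards vanish. Put

$$
\xi_t=f_t^*(\mu^\star),\qquad S_t=\xi_1+\dots+\xi_t,\qquad \sigma^2=\mathbb E\xi_t^2 .
$$

The walk $S$ has mean zero. From $-\mu^\star\underline b\le\xi_t\le\bar f$ we get $|\xi_t|\le\bar f$ and $\sigma^2\le\mu^\star\underline b\bar f$. Every schedule satisfies

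$$
F_t\le\mu^\star B_t+S_t,\tag{2}
$$

with equality if it plays $\mu^\star$ throughout.

### C. Performance measures

A policy has *look-ahead* $w\in\{0,1,\dots,\infty\}$ if $x_t$ depends only on $\gamma_1,\dots,\gamma_{t+w}$ and an independent random seed. Let $V_w$ be the best expected reward of such a policy when the distribution is known. Thus $V_0$ is the online optimum and $V_\infty=\mathbb E\,\mathsf{OPT}$.

The regret of an online policy is $V_\infty$ minus its expected reward. The least possible regret for the given distribution is $\mathsf{Regret}^\star=V_\infty-V_0$.

The lifetime of an online policy is a bounded stopping time, so (2) gives $V_0\le\mu^\star B$. With a slack horizon one can play $\mu^\star$ until less than $\bar b$ remains, and so

$$
\mu^\star(B-\bar b)\le V_0\le\mu^\star B.\tag{3}
$$

Positive constants $c,C$ depend only on $(\underline b,\bar b,\bar f)$ and may change between lines. Asymptotic notation may also depend on the distribution.

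## III. Related work

### A. Degradation-aware battery operation

The model is from [1], which builds on Balseiro, Lu and Mirrokni [2] and states an $O(\sqrt{T\log T})$ regret bound. The proof there uses $D_T$, which bounds $\mathsf{OPT}_T$, the best schedule that survives the whole horizon. We study the maximum over lifetimes, which can be larger by order $T$. As [1] reports, the ratio of cumulative revenue to cumulative degradation was used as a price in [3], without analysis.

### B. Regret with a free null action

When rejection is free, the multisecretary problem has bounded regret for finitely many values [4]. Regular continuous instances have logarithmic regret [5], [6]. Zhang [7] obtains polynomial regret from degenerate instances with random consumption and thin mass at the acceptance cutoff. Our polynomial rate has a different source: it occurs for unit sizes and uniform values at an interior cutoff. One step of our proof uses the martingale analysis of re-solving from [8].

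### C. Renewal optimization and look-ahead

With a slack horizon, reading the budget as time turns our model into a renewal-reward problem. McNamara [9] proved that pricing time at the reward rate achieved so far converges to the optimal rate. For a Robbins–Monro rule, Neely [10] proved optimality gaps after $k$ tasks of $O(k^{-1/2})$ in general and $O(k^{-1}\log k)$ under strong concavity, with matching worst-case lower bounds. Boursier et al. [11] prove an analogue of (3) and learn with $O(\sqrt B)$ loss.

These works compare with the optimal rate, that is, with $\mu^\star B$. They do not study how far foresight can exceed it. The value of finite look-ahead has recently been determined in other models, such as loss networks [12].

### D. Brownian motion with parabolic drift

Cube-root limits arise when a random process is maximized near a smooth peak of its mean [13]–[15]. We borrow this principle. The numerical constants are from Janson, Louchard and Martin-Löf [16].

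## IV. The value of foresight

### A. Additional assumptions and notation

**Assumption 2 (Curvature).** We have $\sigma>0$, and for some $m,\kappa>0$,

$$
h(\mu^\star+u)=-mu+\tfrac12\kappa u^2+o(u^2)\quad\text{as }u\to0 .
$$

Here $m$ is the mean consumption at the price $\mu^\star$, so $B/m$ is the natural lifetime. Define a reward scale and a time scale by

$$
r(k)=\Big(\frac{\sigma^4\kappa k}{m^2}\Big)^{1/3},\qquad L(k)=\frac{r(k)^2}{\sigma^2}.
$$

Let $W$ be a two-sided standard Brownian motion, and put

$$
M(\theta)=\mathbb E\max_{s\le\theta}\{W(s)-s^2/2\}.
$$

By [16], $M(\infty)=0.99619\ldots$ and $M(0)=0.69552\ldots$.

### B. Complete foresight

**Theorem 1 (Cube-root law).** *Let Assumptions 1 and 2 hold, and put $n=\lfloor B/m\rfloor$. Suppose that $B\to\infty$ and $(T-n)/L(n)\to\theta\in(-\infty,\infty]$. Then:*

*(a) $\mathbb E\,\mathsf{OPT}=\mu^\star B+(M(\theta)+o(1))\,r(n)$.*

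*(b) $V_0=\mu^\star B-(\tfrac12\min(\theta,0)^2+o(1))\,r(n)$.*

*(c) If $N^*$ is an offline optimal lifetime, then $(N^*-n)/L(n)$ converges in law to the maximizer of $W(s)-s^2/2$ over $s\le\theta$.*

Appendix B contains the proof. The idea is that moving the lifetime from $n$ to $N$ costs a quadratic amount and collects the increment of the walk:

$$
\mathsf{OPT}_N\approx\mu^\star B+S_N-\frac{m^2(N-n)^2}{2\kappa n}.
$$

An online policy gains nothing from the walk, because its lifetime is a stopping time. The offline solution maximizes over $N$. Its gain and its cost balance when $|N-n|$ has order $n^{2/3}$. For $\theta=\infty$, the limit in (c) is a rescaled Chernoff distribution.

**Corollary 1.** *Under Assumptions 1 and 2, if the horizon is slack or if $B=\rho T$ with fixed $\rho<m$, then*

$$
\mathsf{Regret}^\star\sim 0.99619\ldots\times\frac{(\sigma^4\kappa B)^{1/3}}{m}.
$$

*If $B=mT$, the same holds with the constant $0.69552\ldots$.*

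*Proof.* Curvature and $h(\mu^\star+u)\le-\underline bu$ for $u>0$ imply $m>\underline b$. So $\theta=\infty$ in the first two cases, and $\theta=0$ in the last. Subtract (b) from (a). ∎

**Example 1.** Example 1 of [1] has $b_t(x)=\underline b+x$ and $f_t(x)=\pi_tx$, with $\pi_t$ uniform on $[0,1]$. Taking $x\in[0,1]$ gives $h(\mu)=(1-\mu)^2/2-\mu\underline b$ on $[0,1]$. Hence

$$
\kappa=1,\qquad m=\sqrt{\underline b^2+2\underline b},\qquad \mu^\star=1+\underline b-m .
$$

The parameters used there, $\underline b=0.01$ and $\rho=0.1$, give $m\approx0.142>\rho$ and $\mu^\star\approx0.868$. This agrees with the reported multiplier $0.87$, whereas spreading the budget over the whole horizon would require $0.91$. Corollary 1 therefore applies to this family of instances. With $\underline b=0$ it becomes the uniform multisecretary problem, whose optimal regret is logarithmic [6].

### C. Limited foresight

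**Theorem 2 (Value of a forecast).** *Let Assumptions 1 and 2 hold, with a slack horizon. As $k=\min(w,B/m)\to\infty$,*

$$
V_w-V_0\sim M(\infty)\Big(\frac{\sigma^4\kappa k}{m^2}\Big)^{1/3}.
$$

The proof is in Appendix B. For $w\le B/m$ the leading term does not depend on $B$, although the forecast is renewed in every round. To leading order, it suffices to consult the forecast once, shortly after the natural retirement date comes into view.

### D. Arbitrary distributions

Without curvature, the relevant quantity is the second difference $\Delta(u)=h(\mu^\star+u)+h(\mu^\star-u)$. It is nondecreasing for $u\ge0$ and satisfies $0\le\Delta(u)\le\bar bu$. Define

$$
\Psi(k)=\inf_{0<u\le\mu^\star}\Big\{\frac{\sigma^2}{u}+k\Delta(u)\Big\}.
$$

This function is nondecreasing, and $\Psi(\alpha k)\le\alpha\Psi(k)$ for $\alpha\ge1$.

**Theorem 3 (Every distribution).** *Let Assumption 1 hold, with a slack horizon. For all $B>0$ and $1\le w\le\infty$,*

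$$
c\,\Psi(\min(w,B))-C\ \le\ V_w-V_0\ \le\ C\,\Psi(\min(w,B))+C .
$$

Appendix C contains the proof. The upper bound applies (1) with the price $\mu^\star+u$ to long lifetimes and with $\mu^\star-u$ to short ones. The lower bound moves the retirement date by switching some early actions to one of these two prices.

**Corollary 2.** *In the setting of Theorem 3, let $\sigma>0$. Then $\mathsf{Regret}^\star$ is bounded in $B$ if and only if $\Delta(u)=0$ for some $u>0$. If $\Delta(u)=\Theta(u^p)$ as $u\downarrow0$, then $V_w-V_0=\Theta(k^{1/(p+1)})$ as $k=\min(w,B)\to\infty$.*

*Proof.* For every $u\in(0,\mu^\star]$, monotonicity of $\Delta$ gives

$$
\min\{\sigma^2/u,\ k\Delta(u)\}\le\Psi(k)\le\sigma^2/u+k\Delta(u).
$$

The first claim follows by letting $k\to\infty$ with $u$ fixed and arbitrarily small. For the second, take $u=k^{-1/(p+1)}$. ∎

**Example 2.** Let $x\in\{0,1\}$, $b_t(x)=1+x$ and $f_t(x)=\pi_tx$, with $\pi_t$ uniform on $\{1,3\}$. Then $\mu^\star=\sigma=1$ and $\Delta(u)=u/2$ for $u\le1$. The optimal regret is $\Theta(\sqrt B)$, even though the distribution is known. The bounded regret of [4] thus fails under calendar aging with only two values.

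## V. The rolling-average algorithm

### A. The algorithm

Algorithm 1 is the rule of [3], [9]. It is also what remains of the robust algorithm of [1] when the mirror descent correction is deleted. It has no step size and uses no knowledge of the distribution.

> **Algorithm 1 (Rolling average).** Set $\mu_1=0$. In each round $t$ until retirement:
> 1. Choose $x_t$ maximizing $f_t(x)-\mu_tb_t(x)$ subject to $b_t(x)\le\bar B_{t-1}$.
> 2. Set $\mu_{t+1}=F_t/B_t$.

### B. Guarantees

**Theorem 4 (Cost of learning).** *Let $\mathsf{ALG}$ be the reward of Algorithm 1.*

*(a) Under Assumption 1 with a slack horizon, $\mathbb E\,\mathsf{ALG}\ge\mu^\star B-C\Psi(B)-C$.*

*(b) In the setting of Theorem 1 with $\theta>0$, $\mathbb E\,\mathsf{ALG}\ge\mu^\star B-O(\log B)$.*

The proof is in Appendix D. The difficulty is feedback: a low price produces poor actions, which keep the average low. We control this with a potential function built from $h$. The logarithmic order in (b) is the one that [10] obtains for a different rule.

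**Corollary 3.** *With a slack horizon, Algorithm 1 has regret at most $C\cdot\mathsf{Regret}^\star+C$ for every distribution satisfying Assumption 1. In the setting of Theorem 1 with $\theta>0$, its regret is $(1+o(1))\,\mathsf{Regret}^\star$.*

*Proof.* Since $V_0\le\mu^\star B$, the regret is at most $\mathsf{Regret}^\star+\mu^\star B-\mathbb E\,\mathsf{ALG}$. Combine Theorem 4(a) with the lower bound of Theorem 3 for $w=\infty$, and Theorem 4(b) with Theorem 1. ∎

## VI. Conclusions

Calendar aging makes the retirement date a decision, and this decision accounts for the leading term of the regret. In the curved case with a slack horizon, knowing the distribution improves on the rolling average by only $O(\log B)$. Knowing the next $w$ requests improves on the best online policy by order $\min(w,B)^{1/3}$. We have not optimized the constants in Theorems 3 and 4(a). The policy that proves Theorem 1(b) uses the distribution, and we do not treat learning when $\theta\le0$. Extending the results to correlated prices is a natural next step.

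## Appendix A. Standard results

Stopping times refer to the filtration $\mathcal F_t$ generated by the seed and $\gamma_1,\dots,\gamma_t$. Under look-ahead $w$, the remaining budget $\bar B_t$ is $\mathcal F_{t+w}$-measurable. So if $J$ is the first time that $\bar B_t$ falls to a given level or below, then $J+w$ is a stopping time.

**Kingman's bound [17].** A random walk started at $0$, with i.i.d. steps of mean $-\alpha<0$ and variance $v$, has expected supremum at most $v/(2\alpha)$.

**Lemma 1 (Duality gap).** *If $D_N$ attains its minimum at $\mu>0$, then $\mathsf{OPT}_N\ge D_N(\mu)-\bar f$.*

*Proof.* By optimality of $\mu$, the least-consuming maximizers at price $\mu$ use at most $B$ in total, and the most-consuming ones use at least $B$. Switch from the former to the latter one round at a time, stopping before $B$ is exceeded. The reward is $D_N(\mu)$ minus $\mu$ times the unused budget. The unused budget is zero or less than the extra consumption of the next switch. That extra consumption, multiplied by $\mu$, equals the extra reward of the switch, which is at most $\bar f$. ∎

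**Lemma 2 (Reversal).** *Let $g_t=g(\gamma_t)\ge\underline b$, let $y\ge0$, and let $\tau=\min\{j:g_1+\dots+g_j>y\}$. Reversing the first $\tau-1$ requests preserves $\tau$ and the law of the request sequence.*

*Proof.* The event $\{\tau=j\}$ equals $\{\sum_{t<j}g_t\le y<\sum_{t\le j}g_t\}$. Both this event and the product measure are invariant under permutations of the first $j-1$ requests. Sum over $j$. ∎

## Appendix B. Proofs for the cube-root law

Write $r=r(n)$, $L=L(n)$ and $a=r/(mL)$. These have orders $B^{1/3}$, $B^{2/3}$ and $B^{-1/3}$, and

$$
r=\sigma\sqrt L=amL=\kappa na^2 .
$$

Put $\Lambda=\log^3B$ and

$$
s_N=\frac{N-n}{L},\qquad X_N=\frac{S_N-S_n}{r},\qquad Y_N=\frac{\mathsf{OPT}_N-\mu^\star B-S_n}{r}.
$$

Since $m>\underline b$, every $N$ with $|s_N|\le\Lambda$ lies in $[1,\hat T]$ for large $B$. The lifetime $N_0=\min(n,T)$ is feasible and has $s_{N_0}=O(1)$.

### A. Approximation by a parabola

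**Lemma 3.** *In the setting of Theorem 1 there is an event $\mathcal G$, of probability $1-O(B^{-3})$, on which the following holds for large $B$. Every optimal lifetime has $|s_N|\le\Lambda$, and throughout this range*

$$
Y_N=X_N-s_N^2/2+o(1+s_N^2).\tag{4}
$$

*The error bound is deterministic and uniform in $N$.*

*Proof.* Write

$$
D_N(\mu^\star+u)=\mu^\star B+S_N+uB+Nh(\mu^\star+u)+\mathcal E_N(u).\tag{5}
$$

Here $\mathcal E_N(u)$ is the centered sum of the $N$ variables $f_t^*(\mu^\star+u)-\xi_t$, each bounded by $\bar b|u|$. Let $\mathcal G$ be the event that, for all $N\le\hat T$ and $|u|\le1$,

$$
|\mathcal E_N(u)|\le|u|\sqrt B\log B+\bar b/\underline b,\qquad |S_N-S_n|\le\sqrt{|N-n|}\,\log B .
$$

Apply Hoeffding's inequality for each $N$ and each $u\in B^{-1}\mathbb Z\cap[-1,1]$, and use that $\mathcal E_N$ is $N\bar b$-Lipschitz. This gives $\mathbb P(\mathcal G^c)\le O(B^2)\exp(-c\log^2B)=O(B^{-3})$. From now on we work on $\mathcal G$.

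*Lifetimes near $n$.* Let $|s_N|\le\Lambda$ and $|v|\le4(\Lambda+1)$. Uniformly in this range, $av\to0$, $N/n\to1$ and $\mathcal E_N(av)=o(r)$. Also $B-mN=-mLs_N+O(1)$. By (5) and Assumption 2,

$$
\frac{D_N(\mu^\star+av)-\mu^\star B-S_N}{r}=-s_Nv+\frac{v^2}{2}+o(1+v^2).\tag{6}
$$

The left side is convex in $v$, vanishes at $v=0$, and is positive at $v=\pm4(|s_N|+1)$. Its global minimum is therefore attained between these two points, at a positive price. By (6) the minimum is $-s_N^2/2+o(1+s_N^2)$. Now (1) and Lemma 1 give (4).

*Lifetimes far from $n$.* Let $|s_N|>\Lambda$, and take $u=a\operatorname{sign}(s_N)$ in (5). We have $uB+nh(\mu^\star+u)=O(r)$ and $(N-n)h(\mu^\star+u)\le-\underline ba|N-n|$. Hence, for large $B$,

$$
Y_N\le\frac{\sqrt{|s_N|}\log B}{\sigma}-\frac{\underline b}{m}|s_N|+O(1)\le-\frac{\underline b}{2m}\Lambda .
$$

By (4), $Y_{N_0}\ge-O(\log B)$. So $N$ is not optimal. ∎

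### B. Proof of Theorem 1(a) and (c)

For $\beta>0$ let

$$
Z(\beta)=\max\{X_N-\beta s_N^2:\ |s_N|\le\Lambda,\ N\le T\}.
$$

Doob's inequality gives $\mathbb E\max_{|s_N|\le y}X_N^2\le8y$. Summing over $y=1,2,4,\dots$ shows that

$$
Q=\max_{|s_N|\le\Lambda}\frac{|X_N|}{(1+|s_N|)^{3/4}}
$$

has a bounded second moment. Comparing with $N_0$, we find that a maximizer in $Z(\beta)$ has $|s_N|=O(1+Q^{4/5})$, and that $|Z(\beta)|=O(1+Q^{8/5})$. The maximizers are thus tight, and $Z(\beta)$ is uniformly integrable.

By Donsker's theorem, $X_N$ viewed as a function of $s_N$ converges in law to $W$ on compact sets. It follows that

$$
\mathbb EZ(\beta)\to\mathbb E\max_{s\le\theta}\{W(s)-\beta s^2\}.\tag{7}
$$

The limit is finite and convex in $\beta$, hence continuous.

Fix $\eta\in(0,\tfrac14)$. For large $B$, Lemma 3 gives, on $\mathcal G$,

$$
Z(\tfrac12+\eta)-\eta\le\frac{\mathsf{OPT}-\mu^\star B-S_n}{r}\le Z(\tfrac12-\eta)+\eta .\tag{8}
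$$

All three terms are always $O(B)$, so $\mathcal G^c$ contributes $o(1)$ to their means. Take expectations, use $\mathbb ES_n=0$ and (7), and let $\eta\downarrow0$. This proves (a).

By (4), the process $Y_N$ converges in law to $W(s)-s^2/2$ on compact sets. The same comparison with $N_0$ shows that $s_{N^*}$ is tight. The limit process almost surely has a unique maximizer on $s\le\theta$ [15, Lemma 2.6]. The continuous mapping theorem for the argmax gives (c). ∎

### C. Proof of Theorem 1(b)

*1) Upper bound.* For $\theta\ge0$ use $V_0\le\mu^\star B$. For $\theta<0$ let $\mu=\mu^\star+a\theta$, so that $h(\mu)>0$. By (1) and Wald's identity,

$$
V_0\le\mu B+Th(\mu)=\mu^\star B-(\theta^2/2+o(1))r.
$$

*2) Lower bound.* Since $V_0$ is nondecreasing in $T$, we may replace $T$ by $\min(T,n)$ and assume $\theta\le0$.

For small $|z|$, the function $\mu\mapsto h(\mu)+\mu(m+z)$ attains its minimum. By Assumption 2 and convexity, the minimum equals $\mu^\star(m+z)-z^2/(2\kappa)+o(z^2)$. At a minimizing price, randomize between the least- and most-consuming maximizers so that the mean consumption is $m+z$. The mean reward of this one-round rule equals the minimum. Given $\eta>0$, choose $\epsilon\in(0,m/2)$ such that, for $|z|\le\epsilon$, the rule exists and has mean reward at least

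$$
\mu^\star(m+z)-(1+\eta)z^2/(2\kappa).
$$

Let $z_t=\bar B_t/(T-t)-m$, and use the rule for $z_t$ in round $t+1$. Stop at the first time $\tau$ with $|z_\tau|>\epsilon$ or $T-\tau\le2\bar b/m$, and idle afterwards. For $t<\tau$ we have $\bar B_t\ge\bar b$, so every action is affordable, and

$$
z_{t+1}-z_t=\frac{m+z_t-b_{t+1}(x_{t+1})}{T-t-1}.
$$

Thus $z_{t\wedge\tau}$ is a martingale, with variance at most $2\bar b^2/(T-t)$ for $t<T$. Since $z_0\to0$, Chebyshev's inequality gives $\mathbb P(\tau\le t)=O(1/(T-t))$. Hence $\mathbb E(T-\tau)=O(\log T)$. Also $\bar B_\tau\le2m(T-\tau+1)$, so $\mathbb E\bar B_\tau=O(\log T)$. The expected reward is at least

$$
\mu^\star(B-\mathbb E\bar B_\tau)-\frac{1+\eta}{2\kappa}\sum_{t<T}\mathbb Ez_{t\wedge\tau}^2
\ \ge\ \mu^\star B-(1+\eta)\frac{Tz_0^2}{2\kappa}-O(\log T).
$$

Finally, $Tz_0^2/\kappa=(B-mT)^2/(\kappa T)=(\theta^2+o(1))r$. Let $\eta\downarrow0$. ∎

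### D. Proof of Theorem 2

By (3) we may replace $V_0$ by $\mu^\star B$. Fix $\epsilon\in(0,1)$.

*1) Lower bound.* Let $R=(1-\epsilon)mk$. Play $\mu^\star$ until at most $R+\bar b$ remains. This phase ends at a stopping time, leaves at least $R$, and earns at least $\mu^\star(B-R-\bar b)$ in expectation.

The next $\lfloor k\rfloor$ requests are i.i.d. and visible. Play the offline optimum for them with budget $R$. By Theorem 1(a) with $\theta=\infty$, its expected reward is $\mu^\star R+(M(\infty)+o(1))r((1-\epsilon)k)$. Let $\epsilon\downarrow0$.

*2) Upper bound.* Let $R=(1+\epsilon)mk$. If $B\le R$, use $V_w\le V_\infty$ and Theorem 1(a). Otherwise $k=w$. In that case let $n,r,L,\Lambda$ refer to budget $R$. A superscript $(j)$ will denote the slack-horizon problem with budget $R$ and requests $\gamma_{j+1},\gamma_{j+2},\dots$.

Fix a policy, and let $J$ be the first time with $\bar B_J\le R$. By (2), its reward is at most

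$$
\mu^\star(B-R+\bar b)+S_J+\mathsf{OPT}^{(J)}.\tag{9}
$$

The policy can use its forecast to influence $J$, so the requests after $J$ need not be i.i.d. We handle this with a union bound.

Let $J'$ be the first time $t\ge0$ with $\bar B_t\le R+\bar b(w+1)$. Put $J_0=0$ if $J'=0$, and $J_0=J'+w$ otherwise. Then $J_0$ is a stopping time and $J_0\le J\le J_0+Cw$. For each fixed $i\ge0$, the event $\mathcal G^{(J_0+i)}$ fails with probability $O(w^{-3})$. Hence $\mathcal G^{(J)}$ fails with probability $O(w^{-2})$. On $\mathcal G^{(J)}$, (8) gives

$$
\mathsf{OPT}^{(J)}\le\mu^\star R+(S_{J+n}-S_J)+r\big(Z^{(J)}(\tfrac12-\eta)+\eta\big).
$$

Both sides are always $O(w)$, so the inequality holds in expectation up to $o(1)$.

Now $J+w$ is a bounded stopping time, and $n-\Lambda L>w$ for large $w$. Therefore $\mathbb ES_{J+n}=0$. Moreover $Z^{(J)}$ depends only on requests after $J+w$, so it has the same law as $Z^{(0)}$. Substitute into (9), apply (7), and let $\eta,\epsilon\downarrow0$. ∎

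## Appendix C. Proof of Theorem 3

By (3) we may again replace $V_0$ by $\mu^\star B$. Put $k=\min(w,B)$.

### A. Upper bound

Fix a policy with look-ahead $w$, and let $N$ be its lifetime. Fix $0<u\le\mu^\star$.

*1) Restricting to the end of life.* If $B\le2\bar b(w+1)$, put $\tau_1=\tau_2=0$. Otherwise let $J$ be the first time with $\bar B_J\le2\bar b(w+1)$, and put $\tau_1=J+w$ and $\tau_2=J+2w$. In both cases $\tau_1$ and $\tau_2$ are bounded stopping times, and $N\ge\tau_2$. The budget $R=\bar B_{\tau_1}$ is $\mathcal F_{\tau_2}$-measurable and satisfies $\bar b(\tau_2-\tau_1)\le R\le Ck$.

Apply (2) up to time $\tau_1$ and (1) afterwards. The reward is at most $\min(A_N^+,A_N^-)$, where

$$
A_j^\pm=\mu^\star B+S_{\tau_1}\pm uR+\sum_{\tau_1<t\le j}f_t^*(\mu^\star\pm u).
$$

*2) The crossing time.* Let

$$
g_t=\frac{f_t^*(\mu^\star-u)-f_t^*(\mu^\star+u)}{2u}\in[\underline b,\bar b],
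$$

so that $A_j^+-A_j^-=2u(R-\sum_{\tau_1<t\le j}g_t)$. Let $\tau$ be the first $j$ at which this difference is negative. Then $\tau_2<\tau\le\tau_1+R/\underline b+1$. Since $R$ is known at time $\tau_2$, $\tau$ is a stopping time.

Put $A=(A_\tau^++A_\tau^-)/2$. Optional stopping gives

$$
\mathbb EA=\mu^\star B+\tfrac12\Delta(u)\,\mathbb E(\tau-\tau_1)\le\mu^\star B+Ck\Delta(u)+C.
$$

Also $A_\tau^+\le A$ and $A_{\tau-1}^-\le A+C$.

*3) The two sides of the crossing.* Use $A_N^+$ if $N\ge\tau$, and $A_N^-$ otherwise. The reward is at most

$$
A+C+\sup_{j\ge\tau}\sum_{\tau<t\le j}f_t^*(\mu^\star+u)+\max_{\tau_2\le j<\tau}\sum_{j<t<\tau}\big(-f_t^*(\mu^\star-u)\big).
$$

The third term is the supremum of a random walk with i.i.d. steps. Apply Lemma 2, conditionally on $\mathcal F_{\tau_2}$, to the requests after $\tau_2$. It shows that the fourth term is stochastically dominated by the supremum of a walk with i.i.d. steps $-f_t^*(\mu^\star-u)$.

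In both walks the steps have mean at most $-\underline bu$ and standard deviation at most $\sigma+\bar bu$. By Kingman's bound, each term has mean at most $C\sigma^2/u+C$. Taking the infimum over $u$ proves the upper bound.

### B. Lower bound for complete foresight

Put $\psi=\Psi(B)$. We may assume that $\psi$ exceeds a large constant depending only on $(\underline b,\bar b,\bar f)$, since otherwise $V_\infty\ge V_0$ suffices. In particular $\sigma>0$. Set

$$
u=2\sigma^2/\psi,\qquad K=\psi^2/\sigma^2 .
$$

Then $K\ge\psi^2/\bar f^2$ is large. Since $\sigma^2\le\mu^\star\underline b\bar f$, we have $u\le\mu^\star$. The definition of $\Psi$ now gives $B\Delta(u)\ge\psi/2$.

*1) Cheap changes of consumption.* Let $x_t^0$ and $x_t^\pm$ be maximizers at the prices $\mu^\star$ and $\mu^\star\pm u$. Then $b_t(x_t^+)\le b_t(x_t^0)\le b_t(x_t^-)$. Put $d_t^\pm=|b_t(x_t^\pm)-b_t(x_t^0)|$. Optimality of these actions gives

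$$
\xi_t-ud_t^\pm\le f_t(x_t^\pm)-\mu^\star b_t(x_t^\pm)\le\xi_t.\tag{10}
$$

The right inequality implies $\Delta(u)\le u\,\mathbb E(d_t^++d_t^-)$. Hence $B\,\mathbb Ed_t^\pm\ge K/8$ for at least one sign. Fix that sign, and write $d_t$ for the corresponding variable. Note that $K\le8\bar bB$, so $B$ is large too.

Let $\epsilon=1/(128\bar b^2)$, $j=\lfloor\epsilon K\rfloor$ and $n_0=\lfloor B/(2\bar b)\rfloor$. The sum $\sum_{t\le n_0}d_t$ has mean at least $K/(32\bar b)$, and its variance is at most $\bar b$ times its mean. By Chebyshev's inequality, with probability at least $0.95$,

$$
\sum_{t\le n_0}d_t\ge\bar b(j+2).\tag{11}
$$

*2) Moving the retirement date.* Let $\tau$ be the first time that the actions $x_t^0$ have consumed more than $B-\bar b$. On every sample path,

$$
\mathsf{OPT}\ge\mu^\star(B-\bar b)+S_\tau .\tag{12}
$$

Since $\tau>B/\bar b-1$ and $j\le B/(16\bar b)$, we have $\tau-1-j\ge n_0$.

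For the sign $+$, put $N=\tau+j$. Then $S_N-S_\tau$ has the law of $S_j$. For the sign $-$, put $N=\tau-1-j$. Then $S_N-S_{\tau-1}$ has the law of $-S_j$, by Lemma 2.

The Berry–Esseen error for $S_j$ is at most $\bar f/(\sigma\sqrt j)$, and $\sigma\sqrt j\ge\sqrt\epsilon\,\psi/2$ is large. In either case, with probability at least $0.15$,

$$
S_N\ge S_\tau+\sigma\sqrt j-\bar f.\tag{13}
$$

*3) Combining the two events.* Suppose that (11) and (13) both hold, which has probability at least $0.1$. The actions $x_1^0,\dots,x_N^0$ consume an amount in $(B-\bar b,B+\bar bj]$ for the sign $+$, and in $(B-\bar b(j+2),B-\bar b]$ for the sign $-$.

Replace $x_t^0$ by $x_t^\pm$, with the chosen sign, for $t=1,2,\dots$ until the consumption lies in $(B-\bar b,B]$. No replacement can jump over this interval, and by (11) it is reached by round $n_0$. The total change is at most $\bar b(j+2)$. By (10), the resulting feasible schedule exceeds the right side of (12) by at least

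$$
\sigma\sqrt j-\bar f-u\bar b(j+2)\ge\big(\tfrac12\sqrt\epsilon-2\epsilon\bar b\big)\psi-C\ge\tfrac14\sqrt\epsilon\,\psi-C .
$$

Since (12) always holds and $\mathbb ES_\tau=0$, we obtain $V_\infty\ge\mu^\star B+c\psi-C$.

### C. Lower bound for finite look-ahead

Let $R=\min(B,\underline bw)$. Play $\mu^\star$ until at most $R+\bar b$ remains. This leaves at least $R$. Any schedule with budget $R$ lasts at most $w$ rounds, so the policy can now play the offline optimum for that budget. By the previous subsection, its total expected reward is at least $\mu^\star B+c\Psi(R)-C$. Finally, $\Psi(R)\ge c\Psi(k)$. ∎

## Appendix D. Proofs for the rolling-average algorithm

### A. The loss in one round

Run Algorithm 1 forever without the budget constraint. This agrees with the actual algorithm through round $\tau\wedge T$, where $\tau$ is the first time with $B_\tau>B-\bar b$. For $t\ge1$ put

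$$
y_t=\mu^\star B_t-F_t,\qquad e_t=y_t/B_t=\mu^\star-\mu_{t+1}.
$$

Then $|e_t|\le\bar f/\underline b$, and $y_t\ge-S_t$ by (2). Define

$$
H(e)=h(\mu^\star-e),\qquad\lambda(e)=H(2e)-2H(e).
$$

The function $H$ is convex, with $H(0)=0$ and slopes in $[\underline b,\bar b]$. So $\lambda$ is nonnegative, is $2\bar b$-Lipschitz, and is nondecreasing in $|e|$ on each side of zero. Convexity also gives $2H(e)+H(-2e)\ge0$, and hence $\lambda(e)\le\Delta(2|e|)$.

Write $b=b_{t+1}(x_{t+1})$ and $\delta=y_{t+1}-y_t=e_tb-f^*_{t+1}(\mu_{t+1})$. As in (10), $|\delta|\le|\xi_{t+1}|+\bar b|e_t|$. The conditional mean $m_t=\mathbb E[b\mid\mathcal F_t]$ is a subgradient of $H$ at $e_t$. The subgradient inequalities at $0$ and at $2e_t$ give

$$
0\le\mathbb E[\delta\mid\mathcal F_t]=e_tm_t-H(e_t)\le\lambda(e_t).\tag{14}
$$

Summing up to the stopping time $\tau\wedge T\le\hat T$, we obtain

$$
\mathbb E\,\mathsf{ALG}\ge\mu^\star\,\mathbb EB_{\tau\wedge T}-C-\sum_{t=1}^{\hat T}\mathbb E\lambda(e_t).\tag{15}
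$$

### B. A moment bound

**Lemma 4.** *For all $t\ge1$, $\ \mathbb Ee_t^4\le C(t^{-4}+\sigma^4t^{-2})$.*

*Proof.* The function $q(e)=H(e)/e$ is nondecreasing on $e>0$, with values in $[\underline b,\bar b]$. Therefore

$$
\int_0^\infty\frac{\lambda(e)}{e^2}\,de=2\int_0^\infty\frac{q(2e)-q(e)}{e}\,de\le2\bar b\log2 .
$$

Let $\chi(e)=\exp\big(\underline b^{-1}\int_0^e\lambda(v)v^{-2}dv\big)$. Then $1\le\chi\le C$. Because $\lambda$ is Lipschitz and vanishes at zero, $\chi'$ is locally Lipschitz on $e>0$, with $e\chi'(e)\le C$ and, almost everywhere, $e^2|\chi''(e)|\le C$.

Define $U(y,z)=y\chi(y/z)$ for $y>0$, and $U(y,z)=0$ for $y\le0$. Put $U_t=U(y_t,B_t)$. Then

$$
|e_t|\le(U_t+|S_t|)/(\underline bt).\tag{16}
$$

Consider the segment $(y,z)=(y_t+s\delta,B_t+sb)$ for $0\le s\le1$, and write $e=y/z$. Where $y>0$, the derivatives of $U$ in $s$ are

$$
\dot U=\chi(e)\delta+e\chi'(e)(\delta-eb),\qquad
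\ddot U=\big(2\chi'(e)+e\chi''(e)\big)\frac{(\delta-eb)^2}{z},
$$

the second holding almost everywhere.

*First-order term.* Suppose $y_t>0$. By (14) and $H(e_t)\ge\underline be_t$, the conditional mean of $\dot U$ at $s=0$ is at most

$$
\chi(e_t)\lambda(e_t)-e_t\chi'(e_t)H(e_t)\le\chi(e_t)\lambda(e_t)-\underline be_t^2\chi'(e_t)=0 .
$$

*Second-order term.* The quantity $z(\delta-eb)$ is constant along the segment, so $|\delta-eb|\le|\delta-e_tb|$. With $\zeta=|\xi_{t+1}|+|e_t|\le C$, it follows that $|\dot U|\le C\zeta$ and $|U\ddot U|\le C\zeta^2$.

For $p\in\{2,4\}$, the function $U^p$ is therefore continuously differentiable along the whole segment, with derivative zero where $y\le0$. Its derivative has Lipschitz constant at most $C(1+U_t)^{p-2}\zeta^2$. Taylor's formula gives

$$
\mathbb EU_{t+1}^p\le\mathbb EU_t^p+C\,\mathbb E\big[(1+U_t)^{p-2}(\sigma^2+e_t^2)\big].
$$

*Solving the recursions.* We use (16), $U_1\le C$, $\mathbb ES_t^2=\sigma^2t$ and $\mathbb ES_t^4\le3\sigma^4t^2+\bar f^2\sigma^2t$. For $p=2$,

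$$
\mathbb EU_{t+1}^2\le(1+Ct^{-2})\,\mathbb EU_t^2+C\sigma^2,
$$

so $\mathbb EU_t^2\le C(1+\sigma^2t)$. For $p=4$ this yields

$$
\mathbb EU_{t+1}^4\le(1+Ct^{-2})\,\mathbb EU_t^4+C\sigma^2(1+\sigma^2t)+Ct^{-2},
$$

so $\mathbb EU_t^4\le C(1+\sigma^2t)^2$. The lemma follows from (16). ∎

### C. Proof of Theorem 4(a)

With a slack horizon, $B_{\tau\wedge T}>B-\bar b$. It remains to bound the sum in (15). Fix $0<u\le\mu^\star$. Rounds with $|e_t|\le u/2$ contribute at most $\hat T\Delta(u)$.

For the other rounds let $v_i=2^{i-1}u$, $i\ge0$. By Lemma 4,

$$
\sum_{t\ge1}\mathbb P(|e_t|>v_i)\le\sum_{t\ge1}\min\Big\{1,\frac{C(t^{-4}+\sigma^4t^{-2})}{v_i^4}\Big\}\le C\Big(\frac1{v_i}+\frac{\sigma^2}{v_i^2}\Big).
$$

If $|e_t|\le2v_i$, then $\lambda(e_t)\le\lambda(2v_i)+\lambda(-2v_i)=\Delta(4v_i)-2\Delta(2v_i)$. So these rounds contribute at most

$$
C\Big(1+\frac{\sigma^2}{u}\Big)\sum_{i\ge0}\Big(\frac{\Delta(4v_i)}{4v_i}-\frac{\Delta(2v_i)}{2v_i}\Big)\le C\Big(1+\frac{\sigma^2}{u}\Big),
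$$

because the sum telescopes and $\Delta(v)/v\le\bar b$. Take the infimum over $u$. ∎

### D. Proof of Theorem 4(b)

We may assume $T\le\hat T$; since $m>\underline b$, this preserves $\theta$. Assumption 2 gives $\lambda(e)=O(e^2)$ and $H(e)=me+O(e^2)$. By Lemma 4, $\|e_t\|_4=O(t^{-1/2})$. The sum in (15) is therefore $O(\log B)$.

It remains to bound the budget left at the horizon. By (14), $m_t=m+O(|e_t|)$; when $e_t=0$ this holds because $H'(0)=m$. Split $B_T-mT$ into a bounded first-round term, a martingale with bounded increments, and $\sum_{t<T}(m_t-m)$. This gives $\|B_T-mT\|_4=O(\sqrt B)$.

Since $\theta>0$, we have $mT-B=\Omega(B^{2/3})$. Consequently

$$
\mathbb E(B-B_T)^+\le\frac{\mathbb E|B_T-mT|^4}{(mT-B)^3}=O(1).
$$

Finally, $B_{\tau\wedge T}\ge B-\bar b-(B-B_T)^+$, and (15) gives the claim. ∎
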